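# The Exact Verification Tax: Sharp Minimax Rates for Calibration Error in the Rare-Error Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the expected calibration error (ECE) of a classifier can be estimated from $m$ labeled examples. If the error rate is at most $\varepsilon\le 1/2$ and the calibration gap is $L$-Lipschitz, with $1\le L\le m^{1/3}$, the minimax risk over all score distributions is, up to universal constants,

$$
\left(\frac{L\,\varepsilon^{2}\log(1/\varepsilon)}{m\log^{2}m}\right)^{1/3}+\frac1{\sqrt m}.
$$

This disproves the conjecture of Wang (2026) that the rate is $(L\varepsilon/m)^{1/3}$: both the power of $\varepsilon$ and the logarithmic factor differ. Our estimator extrapolates a polynomial approximation across bandwidths. The same method closes the gap left by Lepski, Nemirovski and Spokoiny (1999) for estimating the $L_1$ norm of a $\beta$-Hölder function in white noise. The rate there is $(\log m/m)^{\beta/(2\beta+1)}/\log m$, strictly below the upper bound that was expected to be optimal.

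## 1 Introduction

An auditor learns about calibration mostly from a model's mistakes, and a good model makes few of them. We ask exactly how much accuracy a given number of labels can buy.

Futami and Fujisawa (2024) showed that binning estimates the ECE at rate $m^{-1/3}$ under a Lipschitz condition. Wang (2026) brought in the error rate and named the resulting cost the *verification tax*. That paper states an upper bound of order $(L\varepsilon/m)^{1/3}$ and a lower bound smaller by a power of $\log m$, and conjectures that the upper bound is exact. It traces the logarithmic gap to the $L_1$-norm problem of Lepski, Nemirovski and Spokoiny (1999). Han, Jiao and Mukherjee (2020) solved that problem over Besov balls with finite integrability index and left the original Hölder case open.

We settle the calibration problem (Theorem 4) and the Hölder problem (Theorem 6). Three features of the answers are unexpected.

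**Surprise 1: The error rate enters squared** (§3). The nonparametric term scales as $\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)$ rather than $\varepsilon^{1/3}$.

**Surprise 2: The logarithm belongs in the upper bound** (§4). For fixed $L$ and $\varepsilon$ the rate is $(m\log^2m)^{-1/3}$. This is also faster than the rate $(m\log m)^{-1/3}$ that existing polynomial-approximation estimators are known to attain in white noise.

**Surprise 3: Most of the tax can be paid without labels** (§5). Accuracy proportional to $\varepsilon$ requires order $\varepsilon^{-2}$ confidence scores, but only $O(L\varepsilon^{-1}\log(1/\varepsilon))$ of them need labels.

The main text gives statements and proof sketches. Complete proofs are in the appendices.

## 2 The Exact Verification Tax

**Setup.** Let $Q\in[0,1]$ be one minus the model's confidence, and let $Z\in\{0,1\}$ indicate an error. Put

$$
r(q)=\mathbb E[Z\mid Q=q],\qquad g(q)=r(q)-q,\qquad \mathrm{ECE}=\mathbb E|g(Q)|.
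$$

Thus $g$ is the usual calibration gap, up to reflection and sign. For $0<\varepsilon\le1/2$ and $L\ge1$, let $\mathcal M(\varepsilon,L)$ be the set of laws of $(Q,Z)$ with $\mathbb EZ\le\varepsilon$ for which $r:[0,1]\to[0,1]$ has $L$-Lipschitz gap $g$. The law $\mu$ of $Q$ is arbitrary.

The auditor sees $m'\ge m$ independent scores, of which the first $m$ are labeled. The value $m'=\infty$ means that $\mu$ is known. Define

$$
R^*(m,\varepsilon,L;m')=\inf_{\widehat{\mathrm{ECE}}}\ \sup_{\mathcal M(\varepsilon,L)}\mathbb E\big|\widehat{\mathrm{ECE}}-\mathrm{ECE}\big|.
$$

We write $R^*(m,\varepsilon,L)$ when $m'=m$. This is the risk studied by Wang (2026), with the supremum also taken over $\mu$. Our lower bounds use only laws with $\mathbb EZ=\varepsilon$, so it makes no difference whether the error rate is bounded or prescribed exactly.

Throughout,

$$
n=m\varepsilon,\quad K=\lfloor\log_2(1/\varepsilon)\rfloor,\quad \Lambda=LK,\quad \ell=\log(e+n+\Lambda),\quad \psi=\Big(\frac{\Lambda}{n\ell^2}\Big)^{1/3}.
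$$

Constants $c,C>0$, including those implicit in $\asymp$, are universal unless stated otherwise. They may change from line to line.

**Theorem 1 (Le Cam Lower Bound).** $R^*(m,\varepsilon,L;m')\ge c/\sqrt{m'}$.

*Proof.* Take $r\equiv\varepsilon$, so that $g$ is 1-Lipschitz, and let $Q\in\{\varepsilon,1\}$. The labels are independent of the scores, and $\mathrm{ECE}=(1-\varepsilon)\Pr(Q=1)$. The problem is therefore to estimate the bias of a coin from $m'$ tosses. Le Cam's two-point bound for the biases $1/2$ and $1/2+1/(4\sqrt{m'})$ gives the claim. ∎

**Theorem 2 (Minimax Lower Bound).** For all $m\ge1$ and all $m'$, including $m'=\infty$,

$$
R^*(m,\varepsilon,L;m')\ge c\,\varepsilon\min\{\psi,1/\ell\}.
$$

*Proof sketch.* Spread the errors evenly over $K$ dyadic ranges of $q$. In each range, perturb $r$ by small bumps whose amplitudes are drawn from one of two priors with about $\ell$ matching moments. See Appendix A.

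**Theorem 3 (Matched Upper Bound).** There is an estimator, tuned using $\varepsilon$ and $L$, such that every law in $\mathcal M(\varepsilon,L)$ satisfies

$$
\mathbb E\big|\widehat{\mathrm{ECE}}-\mathrm{ECE}\big|\le C\varepsilon\min\Big\{1,\ \psi+\sqrt{\Lambda/n}\Big\}+\sqrt{\frac{\operatorname{Var}Q}{m'}}.
$$

*Proof sketch.* Write

$$
\mathrm{ECE}=2U+\mathbb EQ-\mathbb EZ,\qquad U=\mathbb E\,g(Q)_+\in[0,\mathbb EZ]. \tag{1}
$$

Only $U$ is nonlinear. We sort the scores into blocks and estimate $g_+$ within each block by the extrapolation method of §4. See Appendices B and C.

**Theorem 4 (Sharp Rate).**

(a) For all $m\ge2$, $0<\varepsilon\le1/2$ and $1\le L\le m^{1/3}$,

$$
R^*(m,\varepsilon,L)\asymp\left(\frac{L\varepsilon^2\log(1/\varepsilon)}{m\log^2m}\right)^{1/3}+\frac1{\sqrt m}.
$$

(b) For all $L\ge1$ and $m'\ge m$, if $n\ge\Lambda\ell^4$, then

$$
R^*(m,\varepsilon,L;m')\asymp\left(\frac{L\varepsilon^2\log(1/\varepsilon)}{m\log^2(e+m\varepsilon)}\right)^{1/3}+\frac1{\sqrt{m'}}.
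$$

*Proof.* If $n\ge\Lambda\ell^4$, then $\sqrt{\Lambda/n}\le\psi\le1/\ell$ and $\ell\asymp\log(e+n)$. Theorems 1–3 give $R^*\asymp\varepsilon\psi+1/\sqrt{m'}$, which is (b).

For (a), suppose first that $\varepsilon\ge m^{-1/2}$. Then $\sqrt m\le n\le m$ and $\Lambda\le m^{1/3}\log_2m$. Hence $\ell\asymp\log m$ and $\Lambda\ell^4\le Cn$, so the same comparisons hold up to constants.

If $\varepsilon<m^{-1/2}$, Theorems 1 and 3 give $R^*\asymp m^{-1/2}$. The first term in (a) is then $O(m^{-1/2})$, because $L\varepsilon^2\log(1/\varepsilon)\le Cm^{1/3}\varepsilon^{5/3}\le Cm^{-1/2}$. ∎

## 3 Surprise 1: The Error Rate Enters Squared

**Corollary 5 (The Conjectured Rate Fails).** For fixed $\varepsilon$ and $L$, the ratio $R^*(m,\varepsilon,L)/(L\varepsilon/m)^{1/3}$ has order $(\log m)^{-2/3}$ as $m\to\infty$. For $L=1$ and $\varepsilon=m^{-1/4}$, it has order $m^{-1/12}$.

*Proof.* Substitute into Theorem 4(a). ∎

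Theorem 3 holds for every score distribution. So the lower bound in Theorem 2 of Wang (2026) cannot hold with constants independent of $\varepsilon$, whatever concentration assumption is placed on the scores. If the scores do concentrate, in the sense that $\mathbb EQ=O(\varepsilon)$, the last term in Theorem 3 is only $O(\sqrt{\varepsilon/m})$.

The following heuristic explains the exponent. Absolute values are hard to estimate only where $r(q)\approx q$. A region with $q\approx s$ and mass $w$ then contributes $ws$ to the error rate. It has length about $s$, label variance about $s$, and $mw$ observations. Balancing bias and noise there gives an error of

$$
w\left(\frac{Ls^2}{mw}\right)^{1/3}=\left(\frac{L(ws)^2}{m}\right)^{1/3}.
$$

Rare errors thus shorten the difficult region as well as reducing the noise. The error is concave in $ws$, so the worst case gives $\varepsilon/K$ to each of the $K$ dyadic scales. The total is $(L\varepsilon^2K/m)^{1/3}$.

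## 4 Surprise 2: The Logarithm Belongs in the Upper Bound

The remaining factor $(\log m)^{-2/3}$ is easiest to see in white noise. Observe

$$
dX(x)=f(x)\,dx+m^{-1/2}dB(x),\qquad x\in[0,1].
$$

Let $b=\lceil\beta\rceil-1$, and let $\Sigma(\beta,H)$ be the class of functions with $|f^{(b)}(x)-f^{(b)}(y)|\le H|x-y|^{\beta-b}$.

**Theorem 6 ($L_1$ Norm over Hölder Classes).** For all $\beta,H>0$ and all sufficiently large $m$,

$$
\inf_{\widehat T}\sup_{f\in\Sigma(\beta,H)}\mathbb E\big|\widehat T-\|f\|_1\big|\asymp m^{-\frac{\beta}{2\beta+1}}(\log m)^{-\frac{\beta+1}{2\beta+1}},
$$

with constants depending on $\beta$ and $H$. The same holds for root-mean-square risk.

The previous upper bound was $(m\log m)^{-\beta/(2\beta+1)}$ (Lepski et al., 1999). Han et al. (2020, Theorem 3.2) proved it optimal over the Besov balls $B^\beta_{p,\infty}$ for every finite $p\ge1$, and took this as evidence that it is optimal over Hölder balls too. Theorem 6 shows that the Hölder rate is smaller by a factor $(\log m)^{1/(2\beta+1)}$.

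*Proof sketch.* Take $k$ to be a small multiple of $\log m$, and set $h=(k/m)^{1/(2\beta+1)}$. A pilot estimate finds the sign of $f(x)$ unless $|f(x)|\le Ch^\beta$. On that range a polynomial $P$ of degree $k$ approximates the absolute value to within $Ch^\beta/k$, which is the target rate.

The obstacle is that smoothing $f$ at bandwidth $h$ already costs $h^\beta$. To avoid this cost, let $f_j$ be the approximation to $f$ at bandwidth $2^{-j}h$, and form

$$
a(z)=f_0(x)+\sum_{j\ge1}z^j\big(f_j(x)-f_{j-1}(x)\big),\qquad a(1)=f(x).
$$

Hölder smoothness bounds $a$ on a disc of radius greater than one. Hence $O(k)$ Taylor coefficients of $P(a(z))$ determine $P(a(1))$ accurately. On $|z|=1/2$, the weights $z^j$ damp the noise at fine scales. Cauchy's formula then estimates those coefficients with variance inflation only $e^{O(k)}$, and averaging over $1/h$ independent intervals absorbs this factor. See Appendices B and D.

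## 5 Surprise 3: Most of the Tax Can Be Paid Without Labels

**Corollary 7 (Labels Versus Scores).** Let $0<\alpha<1$. Risk at most $\alpha\varepsilon$ is attainable when

$$
m\ge\frac{CL\log(1/\varepsilon)}{\alpha^3\varepsilon}\qquad\text{and}\qquad m'\ge\frac1{\alpha^2\varepsilon^2}.
$$

It is not attainable when $m'<c/(\alpha\varepsilon)^2$.

*Proof.* For $n\ge\Lambda$ we have $\psi+\sqrt{\Lambda/n}\le2(\Lambda/n)^{1/3}$. Apply Theorem 3 with $\operatorname{Var}Q\le1/4$. The converse is Theorem 1. ∎

At the same accuracy, the holdout-sizing rule of Wang (2026) asks for $L/(\alpha^3\varepsilon^2)$ labels. Corollary 7 shows that the quadratic cost in $1/\varepsilon$ comes entirely from estimating the model's average confidence, which needs no labels.

## 6 Related Work

**Calibration estimation.** Wang (2026) posed the problem studied here, following the analysis of binning by Futami and Fujisawa (2024). Lee et al. (2023) give minimax rates for testing calibration. Berta et al. (2026) study the decomposition of ECE into over- and underconfidence. Our $U$ is the overconfidence part.

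**Nonsmooth functionals.** Approximating the absolute value for the upper bound, and matching moments for the lower bound, are due to Lepski et al. (1999) and Cai and Low (2011). We follow Cai and Low (2011) and Han et al. (2020) in using a pilot to decide where to apply the polynomial. The lower bound in Theorem 6 is a routine application of these methods, and the new part of that theorem is the upper bound. In Theorem 2, the new part is the multiscale score distribution.

**Multiresolution truncation.** Our extrapolation keeps products of increments whose levels have a bounded sum. This is a hyperbolic-cross truncation in the sense of Smolyak (1963). Related truncations are used for functionals of fixed degree by Kerkyacharian and Picard (1996) and Robins et al. (2008). Here the degree grows with the sample size, and the two Cauchy estimates control the cost.

## 7 Conclusion

The nonparametric part of the verification tax is $(L\varepsilon^2\log(1/\varepsilon)/(m\log^2m))^{1/3}$. Its dependence on $\varepsilon$ comes from spreading a fixed error budget over confidence scales. Its dependence on $\log m$ comes from using smoothness at all bandwidths together.

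**Limitations and open problems.** We have not optimized constants, so the results do not give numerical floors for particular benchmarks. The estimator uses known bounds $\varepsilon$ and $L$. Outside the ranges of Theorem 4, our upper and lower bounds can differ by a factor $O(\log(e\Lambda))$. We do not determine the sharp rate for $L<1$ or for actively chosen labels.

# Appendix

We write $e_d$ for the elementary symmetric polynomial of degree $d$. For a real or complex random variable $V$, we write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$.

## A Full Proof of Theorem 2 (Minimax Lower Bound)

We use the following consequence of Lemma 1 of Cai and Low (2011) and Bernstein's theorem on polynomial approximation of $|x|$. There is $c_*>0$ such that, for every even $k\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments through order $k$ and

$$
\gamma:=\int|x|\,d\pi_1-\int|x|\,d\pi_0\ge c_*/k.
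$$

Put $C_*=128/c_*^2$.

**Lemma 8 (Two Priors).** Consider an experiment indexed by $\theta\in[-1,1]^N$, where $C_*k^2\le N\le e^k$. Suppose that its mixtures under $\pi_0^{\otimes N}$ and $\pi_1^{\otimes N}$ satisfy

$$
\mathrm{TV}\le N\Big(\sum_{d>k}\frac{(k/64)^d}{d!}\Big)^{1/2}. \tag{2}
$$

Then every estimator of $F(\theta)=N^{-1}\sum_a|\theta_a|$ has worst-case expected absolute error at least $c_*/(16k)$.

*Proof.* Each summand in (2) is at most $(e/64)^d\le e^{-3d}$. Thus $\mathrm{TV}\le\sqrt2\,e^{k-3(k+1)/2}\le1/4$.

By Chebyshev's inequality, under either prior $F$ is within $\gamma/4$ of its mean with probability at least $1-16/(N\gamma^2)\ge7/8$.

Threshold an estimator $\widehat F$ at the midpoint of the two means. The two error probabilities of this test sum to at least $3/4$. So the probabilities of $|\widehat F-F|\ge\gamma/4$ under the two priors sum to at least $1/2$. One of the two Bayes risks is therefore at least $\gamma/16$. ∎

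**Step 1: The score distribution.** For each $s=2^{-1},\dots,2^{-K}$, put mass $\varepsilon/(4Ks)$ uniformly on $(s/2,s)$. These masses total at most $1/2$ and contribute $3\varepsilon/16$ to $\mathbb EQ$. Put mass $13\varepsilon/16$ at $1$ and the remainder at $0$. The resulting law $\mu$ has mean $\varepsilon$. We reveal it to the auditor, so it suffices to treat $m'=\infty$.

**Step 2: The perturbations.** Let $k$ be the least even integer with $k\ge\ell+1$, and set

$$
J=\Big\lceil L\max\big\{1,(n/(\Lambda k))^{1/3}\big\}\Big\rceil,\qquad N=KJ,\qquad \tau=\frac L{8J}\le\frac18.
$$

Divide each interval $(s/2,s)$ into $J$ equal cells. On cell $a$, let $\phi_a$ linearly interpolate the values $0,\tau s,0,-\tau s,0$ at five equally spaced points, including the endpoints. Set $\phi_a=0$ elsewhere. Its slopes on the cell are $\pm L$.

For $\theta\in[-1,1]^N$, let $g_\theta=\sum_a\theta_a\phi_a$. This function is $L$-Lipschitz, and $q+g_\theta(q)\in[0,1]$. Since $\int\phi_a\,d\mu=0$, the error rate is exactly $\varepsilon$. A cell has mass $\varepsilon/(4Ns)$, and $|\phi_a|$ averages $\tau s/2$ on it. Hence

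$$
\mathrm{ECE}=\frac{\varepsilon\tau}{8}F(\theta). \tag{3}
$$

**Step 3: Distance between the mixtures.** Condition on the scores. Under each mixture, the label vectors of different cells are independent. In cell $a$, the likelihood ratio of amplitude $x$ against amplitude $0$ is

$$
\mathcal L_x=\prod_{i=1}^m\Big(1+x\phi_a(Q_i)\frac{Z_i-Q_i}{Q_i(1-Q_i)}\Big),
$$

where factors from outside the cell equal $1$. Put $b_i=\phi_a(Q_i)^2/(Q_i(1-Q_i))$ inside the cell and $b_i=0$ outside. Then $\mathbb E_0[\mathcal L_x\mathcal L_y]=\prod_i(1+xyb_i)$, so

$$
\mathbb E_0\Big(\int\mathcal L_x\,d(\pi_1-\pi_0)\Big)^2=\sum_de_d(b)\Big(\int x^d\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{d>k}e_d(b).
$$

The conditional total variation in this cell is therefore at most $(\sum_{d>k}e_d(b))^{1/2}$.

Averaging over the scores gives $\mathbb Ee_d(b)\le(m\mathbb Eb_1)^d/d!$. Since $q(1-q)\ge s/4$ on the cell,

$$
m\mathbb Eb_1\le m\cdot\frac{\varepsilon}{4Ns}\cdot\frac{\tau^2s^2}{s/4}=\frac{nL^2}{64KJ^3}\le\frac k{64}.
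$$

Summing over cells and applying Jensen's inequality proves (2).

**Step 4: Conclusion.** We have

$$
\max\{\Lambda,(n/k)^{1/3}\}\le N\le2(n+\Lambda)\le e^k.
$$

So $N\ge C_*k^2$ whenever $n+\Lambda\ge n_0$, for a universal constant $n_0$. Also $\tau\ge\frac1{16}\min\{1,(\Lambda k/n)^{1/3}\}$ and $k\asymp\ell$. Lemma 8 and (3) give

$$
R^*\ge c\,\varepsilon\tau/k\ge c\,\varepsilon\min\{1/\ell,\psi\}.
$$

If $n+\Lambda<n_0$, increase $m$ to $\lceil n_0/\varepsilon\rceil$. This cannot increase the risk, and the bound just proved is then at least $c\varepsilon$. ∎

## B Extrapolation Across Bandwidths

**Lemma 9 (A Multi-Affine Approximation).** For every integer $k\ge1$ there is a real polynomial $\mathcal P(x_1,\dots,x_k)$, affine in each variable, whose coefficients have absolute sum at most $3^k$, and which satisfies

$$
|\mathcal P(x_1,\dots,x_k)-y_+|\le\frac5{2k}\qquad\text{whenever } y\in[-1,1]\text{ and }\max_l|x_l-y|\le k^{-2}.
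$$

*Proof.* Let $P(y)=\sum_dc_dy^d$ be the truncation at degree $k$ of the Chebyshev series

$$
y_+=\frac1\pi+\frac{T_1(y)}2+\frac2\pi\sum_{i\ge1}\frac{(-1)^{i+1}}{4i^2-1}T_{2i}(y).
$$

Summing the tail gives $|P(y)-y_+|\le1/(\pi k)$ on $[-1,1]$.

By the Chebyshev recurrence, the coefficients of $T_j$ have absolute sum at most $(1+\sqrt2)^j$. Hence $\sum_d|c_d|\le(\frac12+\frac2\pi)(1+\sqrt2)^k\le3^k$.

For $j\ge1$, the coefficient of $T_j$ in the series is at most $j^{-2}$ in absolute value. Markov's polynomial inequality gives $|T_j^{(i)}|\le j^{2i}$ on $[-1,1]$. Thus $|P^{(i)}|\le k^{2i-1}$ there, for $i\ge1$.

Let $\mathcal P(x)=\sum_dc_de_d(x)/\binom kd$ be the polar form of $P$. Its coefficients have the same absolute sum as those of $P$. Expanding each $e_d$ gives

$$
\mathcal P(y+\delta_1,\dots,y+\delta_k)=\sum_{i=0}^k\frac{P^{(i)}(y)}{i!}\,\frac{e_i(\delta)}{\binom ki}.
$$

If all $|\delta_l|\le k^{-2}$, the terms with $i\ge1$ total at most $(e-1)/k$ in absolute value. Finally, $e-1+1/\pi<5/2$. ∎

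**Lemma 10 (Local Estimator).** Fix $\rho>1$. For every integer $k\ge1$ and every $\sigma>0$ there is a statistic $W=W(G,A_1,\dots,A_k)$, whose definition depends only on $\rho$, $k$ and $\sigma$, with the following property.

Let $\theta\in\mathbb R$, $v=1+|\theta|/\sigma$ and $0\le\kappa\le\sigma+|\theta|$. Let $G$ be a real random variable, and let $A_1,\dots,A_k$ be random real polynomials of bounded degree, all independent. Put $a_l=\mathbb EA_l$. Suppose that, for every $l$:

- **(H1)** $\Pr(|G-\theta|\ge u\sigma)\le2\exp(-ku^2/(u+v))$ for all $u\ge1$.
- **(H2)** $|a_l(1)-\theta|\le\sigma/k^2$, and $|a_l(z)-\theta|\le\sigma$ on $|z|=\rho$.
- **(H3)** $\|A_l(z)-a_l(z)\|_2\le\kappa$ on $|z|=1/2$.

Then, with $C$ depending only on $\rho$,

$$
|\mathbb EW-\theta_+|\le C\sigma/k,\qquad \|W-\theta_+\|_2\le C^k(\sigma+\kappa).
$$

*Proof.* By scaling, assume $\sigma=1$.

**Step 1: Truncation.** Choose an integer $d_0=d_0(\rho)$ such that $D=d_0k$ satisfies $\sum_{j>D}\rho^{-j}\le3^{-k}/(2k)$ for all $k\ge1$. For a polynomial $F$, let $SF$ be the sum of its coefficients of degree at most $D$. Cauchy's formula gives

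$$
|SF-F(1)|\le\frac{3^{-k}}{2k}\max_{|z|=\rho}|F(z)|. \tag{4}
$$

For random $F$, Cauchy's formula and Minkowski's inequality give

$$
\|SF\|_2\le2^{D+1}\max_{|z|=1/2}\|F(z)\|_2. \tag{5}
$$

**Step 2: The statistic.** Put $C_0=3\cdot2^{d_0+2}$. Choose $M\ge4$ such that $C_0we^{-w/12}\le1/2$ for all $w\ge M$. Define

$$
W_{\rm lin}=SA_1,\qquad W_{\rm pol}=M\cdot S\big[\mathcal P(A_1/M,\dots,A_k/M)\big].
$$

Let $W=W_{\rm lin}$ if $G>1$, let $W=W_{\rm pol}$ if $|G|\le1$, and let $W=0$ if $G<-1$. With $\mathcal E=\{|G|>1,\ G\theta<0\}$,

$$
W-\theta_+=\mathbf 1_{G>1}(W_{\rm lin}-\theta)+\mathbf 1_{|G|\le1}(W_{\rm pol}-\theta_+)-|\theta|\mathbf 1_{\mathcal E}. \tag{6}
$$

We bound the mean and the $L_2$ norm of each term, using that $G$ is independent of the $A_l$.

**Step 3: The linear term.** Applying (4) to $a_1-\theta$ and using (H2) gives $|\mathbb EW_{\rm lin}-\theta|\le2/k$. By (5) and (H3), $\|W_{\rm lin}-\theta\|_2\le2^{D+1}\kappa+2$.

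**Step 4: The polynomial term.** By (H2), the maximum principle and (H3), we have $\|A_l(z)\|_2\le v+\kappa\le2v$ on $|z|=1/2$. The $L_2$ norm of a product of independent variables is the product of their norms. Lemma 9 and (5) therefore give

$$
\|W_{\rm pol}-\theta_+\|_2\le M2^{D+1}(3v)^k+v\le M(C_0v)^k. \tag{7}
$$

Suppose $v\le M$. Then (7) is at most $C^k$. Since $\mathcal P$ is multi-affine and the $A_l$ are independent,

$$
\mathbb EW_{\rm pol}=M\cdot SF,\qquad F=\mathcal P(a_1/M,\dots,a_k/M).
$$

On $|z|=\rho$ we have $|a_l|\le v\le M$, so $|F|\le3^k$. By (4), $|SF-F(1)|\le1/(2k)$. By (H2) and Lemma 9, $|F(1)-\theta_+/M|\le5/(2k)$. Hence $|\mathbb EW_{\rm pol}-\theta_+|\le3M/k$.

Suppose instead that $v>M$. Then $|G|\le1$ implies $|G-\theta|\ge v-2\ge v/2$. By (H1), this has probability at most $2e^{-kv/6}$. By (7), the middle term in (6) has $L_2$ norm at most

$$
\sqrt2M\big(C_0ve^{-v/12}\big)^k\le\sqrt2M2^{-k}\le C/k.
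$$

This also bounds the absolute value of its mean.

**Step 5: The wrong sign.** On $\mathcal E$ we have $|G-\theta|\ge v$, so $\Pr(\mathcal E)\le2e^{-kv/2}$. The last term in (6) has absolute mean at most $2ve^{-kv/2}\le2/k$. Its $L_2$ norm is at most $\sqrt2ve^{-kv/4}\le3$. Adding the three contributions proves the lemma. ∎

## C Full Proof of Theorem 3 (Matched Upper Bound)

Estimate $\mathbb EQ$ by the mean of the $m'$ scores, at cost at most $\sqrt{\operatorname{Var}Q/m'}$. If $n<\Lambda$, output this mean. By (1), the additional error is $|2U-\mathbb EZ|\le\varepsilon$, as required.

Assume from now on that $n\ge\Lambda$. The mean of the labels estimates $\mathbb EZ$ with expected error at most $\varepsilon/\sqrt n\le\varepsilon\sqrt{\Lambda/n}$. It remains to estimate $U$.

Fix an integer $k\ge1$ with $k^4\le n/\Lambda$. Let $t$ be the integer power of two with

$$
\tfrac1{16}(\Lambda k/n)^{1/3}<t\le\tfrac18(\Lambda k/n)^{1/3}.
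$$

Then $t\le1/(8k)$. In Steps 1–5 we condition on the $m$ labeled scores $q_i$, and write $r_i=r(q_i)$ and $g_i=g(q_i)$. Polynomial factors in $k$ are absorbed into $C^k$.

**Step 1: Bins and blocks.** Partition $[0,1]$ into the shells $(s/2,s]$ for $s=1,\frac12,\dots,2^{-K+1}$, and the last shell $[0,s]$ with $s=2^{-K}<2\varepsilon$. Divide each shell into $\lceil L/t\rceil$ equal bins. There are at most $4\Lambda/t$ bins, and a bin at scale $s$ has length at most $ts/L$.

Sort the observations in each bin by score, breaking ties by index. Repeatedly remove the first $3k\nu$ observations as a *block*, where $\nu$ is the largest power of two in $[1/s,\,1/(st^2)]$ for which enough observations remain. Call a block *full* if $\nu=1/(st^2)$. In each bin, every smaller value of $\nu$ occurs at most once, and fewer than $3k/s$ observations are left over.

For a block $B$, let $\omega_B$ be $L$ times the diameter of its scores, and put

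$$
U_B=\sum_{i\in B}(g_i)_+,\qquad \lambda_B=\sum_{i\in B}r_i,\qquad r_B=\max_{i\in B}r_i,\qquad \sigma_B=\sqrt{s/\nu}.
$$

The range of $\nu$ gives

$$
\omega_B\le ts\le\sigma_B\le s,\qquad 1/\nu\le\sigma_B. \tag{8}
$$

On $B$, the oscillation of $g$ is at most $\omega_B$. Since $L\ge1$, the oscillation of $r$ is at most $2ts\le s/4$.

**Step 2: The local inputs.** Split $B$ into $\nu=2^J$ consecutive *packets* of $3k$ observations. Index observations by packet $x\le\nu$ and position $l\le3k$. Put $\xi_{x,l}=Z_{x,l}-q_{x,l}$ and $\theta_x=g_{x,1}$.

For $0\le j\le J$, split the packets into $2^j$ equal consecutive groups. Let $I_j(x)$ be the group containing $x$, and let $\omega_j(x)$ be $L$ times the diameter of its scores. Because the observations are sorted,

$$
\sum_x\omega_j(x)\le\nu2^{-j}\omega_B. \tag{9}
$$

Fix $x$, and let $Y_{j,l}$ be the average of $\xi_{x',l}$ over $x'\in I_j(x)$. Define

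$$
A_l(z)=Y_{0,l}+\sum_{j=1}^Jz^j(Y_{j,l}-Y_{j-1,l})\quad(l\le k),\qquad G=\frac1k\sum_{l=k+1}^{2k}Y_{0,l}. \tag{10}
$$

These use disjoint labels, so they are independent. Set

$$
\sigma_x=18\Big(\sigma_B+\sum_{j=0}^J(3/2)^j\omega_j(x)+k^2\omega_J(x)\Big),\qquad \kappa=6\sqrt{r_B/\nu}.
$$

The number $\sigma_x$ is computed from the scores alone. It is larger where the scores are irregularly spaced, but (8) and (9) bound its total:

$$
\sum_x\sigma_x\le90\sqrt{s\nu}+18k^2\omega_B. \tag{11}
$$

**Step 3: The hypotheses of Lemma 10.** Take $\rho=3/2$, $\sigma=\sigma_x$ and $\theta=\theta_x$. Since $r_B\le2s+|\theta_x|$, (8) gives

$$
r_B/\nu\le2\sigma_B^2+\sigma_B|\theta_x|. \tag{12}
$$

In particular, $\kappa\le18\sigma_B+|\theta_x|\le\sigma_x+|\theta_x|$.

For (H1), note that $|\mathbb EG-\theta_x|\le\omega_B\le\sigma_x/2$. For $u\ge1$, Bernstein's inequality gives

$$
\Pr(|G-\theta_x|\ge u\sigma_x)\le2\exp\Big(-\frac{ku^2\sigma_x^2}{8r_B/\nu+4u\sigma_x/(3\nu)}\Big).
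$$

By (8) and (12), the denominator is at most $(v+u)\sigma_x^2$.

For (H2), we have $a_l(1)=g_{x,l}$, which is within $\omega_J(x)\le\sigma_x/k^2$ of $\theta_x$. On $|z|=3/2$,

$$
|a_l(z)-\theta_x|\le\omega_B+\sum_{j=1}^J(3/2)^j\omega_{j-1}(x)\le\sigma_x.
$$

For (H3), we have $\operatorname{Var}Y_{j,l}\le2^jr_B/\nu$. On $|z|=1/2$,

$$
\|A_l(z)-a_l(z)\|_2\le\sqrt{r_B/\nu}\,\Big(1+2\sum_{j\ge1}2^{-j/2}\Big)\le\kappa.
$$

Let $W_x$ be the statistic from Lemma 10, and put $W_B=3k\sum_xW_x$. By (9) with $j=J$, we have $|U_B-3k\sum_x(\theta_x)_+|\le3k\omega_B$. Also $\omega_B\le1\le s\nu$ and $\nu r_B\le\lambda_B+s\nu$. Lemma 10, (11) and Minkowski's inequality now give

$$
|\mathbb EW_B-U_B|\le C\big(\sqrt{s\nu}+k^2\omega_B\big),\qquad \mathbb E(W_B-U_B)^2\le C^k(s\nu+\lambda_B). \tag{13}
$$

No independence between different $W_x$ is used.

**Step 4: Discarding blocks with few errors.** Let $B$ be a full block outside the last shell. Let $N_B$ count its errors in positions $2k<l\le3k$, which have not yet been used. Put $E_B=\{N_B\ge k/(8t^2)\}$, and replace $W_B$ by $\widetilde W_B=\mathbf 1_{E_B}W_B$. The event $E_B$ is independent of $W_B$. By Markov's inequality,

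$$
\Pr(E_B)\le8t^2\lambda_B/k.
$$

Suppose $U_B>0$. Then $r_B>s/2$, so every $r_i$ in the block is at least $r_B-s/4\ge r_B/2$. Hence

$$
\lambda_B\ge\mathbb EN_B\ge k\nu r_B/2\ge\max\{\lambda_B/6,\ k/(4t^2)\}.
$$

Chebyshev's inequality gives $\Pr(E_B^c)\le4/\mathbb EN_B\le24/\lambda_B$. Since $U_B\le\lambda_B$,

$$
\Pr(E_B^c)\,U_B\le24\le96t^2\lambda_B/k,\qquad \Pr(E_B^c)\,U_B^2\le24\lambda_B.
$$

The final bounds in this display also hold trivially when $U_B=0$.

Now write $\widetilde W_B-U_B=\mathbf 1_{E_B}(W_B-U_B)-\mathbf 1_{E_B^c}U_B$, and apply (13) with $s\nu=t^{-2}$. This yields

$$
|\mathbb E\widetilde W_B-U_B|\le C\big(t\lambda_B/k+k^2\omega_B\big),\qquad \mathbb E(\widetilde W_B-U_B)^2\le C^k\lambda_B. \tag{14}
$$

**Step 5: Summation.** Let $m\widehat U$ be the sum of all block estimates and of the labels $Z_i$ of all leftover observations. These summands are independent. Put $\lambda=\sum_{i\le m}r_i$.

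The terms $k^2\omega_B$ total at most $k^2L\le\Lambda/t^2$, and the terms $\lambda_B$ total at most $\lambda$. This accounts for (14). The remaining contributions are as follows.

- *Blocks that are not full.* In each bin, $\sum\sqrt{s\nu}\le3/t$ and $\sum s\nu\le t^{-2}$. Over all bins, these sums are at most $C\Lambda/t^2$ and $C\Lambda/t^3$.
- *Full blocks in the last shell.* There are at most $mst^2/(3k)\le nt^2/k$ of them. So $\sum\sqrt{s\nu}\le nt/k$ and $\sum s\nu\le n$.
- *Leftover observations.* Each has bias $r_i-(g_i)_+=\min\{r_i,q_i\}\le s$ and variance at most $r_i$. Their total bias is at most $3k\cdot4\Lambda/t\le C\Lambda/t^2$.

Consequently,

$$
\mathbb E\Big[\Big|m\widehat U-\sum_i(g_i)_+\Big|\ \Big|\ q_1,\dots,q_m\Big]\le C\Big(\frac\Lambda{t^2}+\frac{t(n+\lambda)}k\Big)+C^k\sqrt{\frac\Lambda{t^3}+n+\lambda}.
$$

**Step 6: Optimization.** Average over the scores, using $\mathbb E\lambda\le n$ and $\operatorname{Var}(g(Q)_+)\le\mathbb E\,r(Q)^2\le\varepsilon$. Substituting the value of $t$ and dividing by $m$ gives

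$$
\mathbb E|\widehat U-U|\le C\varepsilon\Big(\frac\Lambda{nk^2}\Big)^{1/3}+\frac{C_1^k\,\varepsilon}{\sqrt n} \tag{15}
$$

for a universal $C_1\ge2$. Choose

$$
k=\max\Big\{1,\Big\lfloor\min\Big(\frac{\log n}{12\log C_1},\ (n/\Lambda)^{1/4}\Big)\Big\rfloor\Big\}.
$$

Since $n\ge\Lambda\ge1$, we have $\ell\asymp1+\log n$ and $k\ge c\min\{\ell,(n/\Lambda)^{1/4}\}$. The first term in (15) is therefore at most $C\varepsilon(\psi+\sqrt{\Lambda/n})$. The second is at most $C_1\varepsilon n^{-5/12}\le C\varepsilon\psi$. Finally, $\psi+\sqrt{\Lambda/n}\le2$ when $n\ge\Lambda$. Substituting the three estimates into (1) proves the theorem. ∎

## D Full Proof of Theorem 6 ($L_1$ Norm over Hölder Classes)

In this appendix constants may depend on $\beta$ and $H$. For an integer $k\asymp\log m$, chosen separately for each bound, put

$$
N=\big\lceil(m/k)^{1/(2\beta+1)}\big\rceil,\qquad h=1/N.
$$

Then $ck\le mh^{2\beta+1}\le k$, and the claimed rate is of order $h^\beta/k$.

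**Upper bound.** Generate independent Brownian motions $B_1,\dots,B_{2k}$, with average $\bar B$, and put $X_l=X+\sqrt{2k/m}\,(B_l-\bar B)$. A covariance calculation shows that these are independent observations of $f$ with noise level $\sqrt{2k/m}$. The added randomness can be averaged out at the end by Jensen's inequality.

Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $b$ on $2^jN$ equal intervals. Its kernel $\Pi_j(x,y)$ vanishes unless $x$ and $y$ lie in the same interval. By the Legendre expansion, the kernel is bounded by $(b+1)^22^j/h$. Together with Taylor's theorem, this gives

$$
\|\Pi_jf-f\|_\infty\le Ch^\beta2^{-j\beta},\qquad \int\Pi_j(x,y)^2\,dy\le C2^j/h.
$$

Fix $x$, and put $Y_{j,l}=\int\Pi_j(x,y)\,dX_l(y)$. This variable has mean $\Pi_jf(x)$ and standard deviation at most $C2^{j/2}h^\beta$. Choose $J$ with $2^{J\beta}\ge k^2$, and define $A_l$ and $G$ by (10).

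We apply Lemma 10 with $\theta=f(x)$, $\rho=2^{\beta/2}$ and $\sigma=\kappa=C_2h^\beta$. For $C_2$ large enough, its hypotheses hold:

- (H1) holds because $G$ is Gaussian with bias at most $\sigma/2$ and variance at most $\sigma^2/(8k)$.
- (H2) holds because $a_l(1)=\Pi_Jf(x)$ and $\sum_j\rho^j2^{-j\beta}<\infty$.
- (H3) holds because $\sum_j2^{-j}2^{j/2}<\infty$.

Call the resulting statistic $W(x)$. Then $\int_0^1W(x)\,dx$ estimates $\int f_+$ with bias at most $Ch^\beta/k$. The integrals of $W$ over the $N$ coarsest intervals are independent, and each has standard deviation at most $C^kh^{\beta+1}$.

Since $\|f\|_1=2\int f_+-\int f$, the estimator $\widehat T=2\int_0^1W(x)\,dx-\int_0^1dX$ satisfies

$$
\big(\mathbb E(\widehat T-\|f\|_1)^2\big)^{1/2}\le Ch^\beta/k+C^kh^{\beta+1/2}+m^{-1/2}.
$$

Take $k=\lfloor c_0\log m\rfloor$ with $c_0>0$ small enough. The last two terms are then polynomially smaller than the first.

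**Lower bound.** Let $k$ be the least even integer with $k\ge1+\log m$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$. Scale it so that $\int\phi^2\le1/64$ and

$$
f_\theta(x)=h^\beta\sum_{a=1}^N\theta_a\,\phi(x/h-a+1)\in\Sigma(\beta,H)
$$

for every $N$ and every $\theta\in[-1,1]^N$. Then $\|f_\theta\|_1=h^\beta\|\phi\|_1F(\theta)$.

The observations on the $N$ intervals are independent under each product prior. On one interval, the likelihood ratios against amplitude zero satisfy

$$
\mathbb E_0[\mathcal L_x\mathcal L_y]=e^{\lambda xy},\qquad \lambda=mh^{2\beta+1}\int\phi^2\le k/64.
$$

Expanding the exponential as in Step 3 of Appendix A proves (2). For large $m$ we have $C_*k^2\le N\le e^k$, so Lemma 8 gives expected absolute error at least $ch^\beta/k$. Root-mean-square error dominates expected absolute error, so both risks have the stated order. ∎
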